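\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,geometry,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\textbf{Towards Reliable Fairness Audits: Sharp Error Rates for the Group Conditional Concordance Index under Independent Censoring without Positivity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fairness audit of a survival model is only as reliable as the estimates it compares. The group-conditional concordance index (xCI) of Wang et al.\ (2026) comes with an inverse probability of censoring weighted (IPCW) estimator, which they prove consistent when the horizon is finite and the probability of remaining uncensored is bounded away from zero. We keep their assumption that, within groups, censoring is independent of the event time and the score. We remove the other two restrictions and bound the mean absolute error in finite samples. For continuous event times we also prove that: (i) the bound equals the worst-case error over scores, up to universal constants, for all event-time laws, censoring laws, group sizes and horizons; (ii) IPCW is minimax optimal within a group, up to a universal constant, but can lose a power of the sample size between groups; and (iii) a tuning-free complement-weighted estimator is minimax optimal between groups whose event times overlap, up to a factor that depends only on the overlap. Without a restriction of this kind, no single estimator can be optimal. We deduce an exact condition for consistency of IPCW uniformly over scores and, under overlap, an exact condition for root-$n$ estimation.
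\end{abstract}

\section{Introduction}
When a risk score decides who is referred or treated first, patients from different demographic groups compete in the same queue. An audit must then ask whether a patient who will have the event sooner is placed ahead of one who will have it later, whichever groups the two belong to. \citet{wang2026} answer this question with the group-conditional concordance index (xCI), the probability of a correct ordering when the earlier patient is from group $a$ and the later patient is from group $b$.

Their main statistical guarantee, Proposition 4.2 of that paper, is the consistency of an inverse probability of censoring weighted (IPCW) estimator. It requires a finite horizon and \emph{positivity}: the probability of remaining uncensored must be bounded away from zero up to the horizon. The groups of most concern in an audit, however, may be small, have few events, or leave follow-up early. Consistency does not say how accurate the audit is for such groups, or whether a different estimator would do better.

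In this paper we answer both questions for a prespecified score, assuming that censoring is independent of the event time and the score within each group. We bound the error of IPCW without positivity or truncation, and we show that for continuous event times the bound is its exact worst-case order over scores. The match holds separately for each specification of the event-time laws, censoring laws, group sizes and horizon.

We then compare IPCW with all other estimators, again for continuous event times. Within a group it is optimal up to a universal constant. This covers the ordinary concordance estimator of \citet{uno2011}. Between groups it is not: in one example its worst-case error is of order $n^{-2/5}$ although $n^{-1/2}$ is attainable. The cause is that IPCW compares each event only with the members of the other group who are still under observation. We give an estimator that uses all of their scores and prove that it attains the minimax rate whenever the two event-time laws overlap. Overlap holds, for instance, if the hazard ratio is bounded above and below, or if a fixed fraction of each group survives the horizon. It places no restriction on the censoring laws.

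\section{Preliminaries}
Fix groups $a$ and $b$, possibly equal. Individual $i$ has a group label $G_i$, an event time $T_i\in[0,\infty)$, a censoring time $U_i\in[0,\infty]$ and a real score $R_i$. We observe $G_i$, $R_i$, $O_i=T_i\wedge U_i$ and $\Delta_i=I(T_i\le U_i)$. We condition on the labels, so the group sizes $n_a,n_b\ge2$ are fixed. In group $g$, let $F_g$ be the law of $T$ and put
\[
S_g(t)=\Pr(T>t),\qquad K_g(t)=\Pr(U>t),\qquad K_g^-(t)=\Pr(U\ge t).
\]
Let $(T,R)$ and $(T',R')$ be independent draws from groups $a$ and $b$. For a horizon $\tau\in(0,\infty]$, the target $\mathrm{xCI}_{a,b,\tau}$ is
\[
\theta=\Pr(R>R'\mid T<T',\,T<\tau),\qquad\text{where } D:=\Pr(T<T',\,T<\tau)>0 .
\]

We call $(F_a,F_b,K_a,K_b,n_a,n_b,\tau)$ the \emph{design}. It describes the population and the study, but not the model being audited. The \emph{risk} of an estimator $\check\theta$ at a design is
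\[
\risk(\check\theta)=\sup\E|\check\theta-\theta|,
\]
where the supremum is over scores, that is, over all conditional laws of $R$ given $T$ in each group. The \emph{minimax risk} $\risk^*$ is the infimum of $\risk(\check\theta)$ over all estimators, including those that are told the design.

Let $Y_g(s)$ count the members of group $g$ with $O>s$, and let $c_g(s)$ count those censored at $s$. The Kaplan--Meier (KM) estimator of $K_g$ and the resulting weights are
\[
\widehat K_g(t)=\prod_{s\le t:\,c_g(s)>0}\frac{Y_g(s)}{Y_g(s)+c_g(s)},\qquad
w_i=\frac{\Delta_i}{\widehat K_{G_i}(O_i-)},\qquad
v_j(t)=\frac{I(O_j>t)}{\widehat K_{G_j}(t)}.
\]
Throughout, $0/0=0$ and $x/0=\infty$ for $x>0$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\section{Related Work}

\subsection{Estimation of Concordance}
\citet{uno2011} introduced the IPCW estimator of the truncated concordance index and derived its normal limit. \citet{gerds2013} allowed censoring to depend on covariates, and \citet{breum2024} constructed efficient estimators in that setting. \citet{komiyama2026} dropped independent censoring altogether and obtained sharp identification bounds. These results concern a finite horizon and a fixed law as the sample grows. For the related censored Mann--Whitney probability, \citet{xu2026} developed root-$n$ inference under positivity. The cross-group comparison itself goes back to the xAUC of \citet{kallus2019}.

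\subsection{Kaplan--Meier Weighted Statistics}
For censored U-statistics, \citet{stute1993} proved a strong law on the whole line, and \citet{datta2010} and \citet{fernandez2020} obtained limit distributions under integrability conditions. Finite-sample bounds for IPCW averages are due to \citet{goldberg2019} and \citet{ausset2019}, on ranges where the censoring survival function stays positive.

We borrow two ideas from the survival literature. Our treatment of the weights builds on the redistribution of censored mass described by \citet{efron1967}. Our new estimator counts survivors by subtracting KM-weighted events from the whole sample, as \citet{chambless2006} did to estimate time-dependent specificity.

\subsection{Importance Weighting without Positivity}
For bandits with a known logging policy, \citet{ma2021} showed that the minimax error of policy evaluation is governed by the best split of the actions into a part that is importance weighted and a part that is not. The functional \eqref{eq:norm} below has the same form. \citet{mou2023} give related instance-wise results for kernel classes. Our problem differs in three ways: the weights are estimated, the target is a ratio of pairwise quantities, and censored individuals still carry information.

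The closest result to ours remains the consistency theorem of \citet{wang2026}. We are not aware of earlier matching finite-sample upper and lower bounds for a right-censored concordance index without positivity.

\section{Error Rates for the Group Conditional Concordance Index}

\subsection{Three Sources of Error}
For a bounded function $f\ge0$, define
\begin{equation}\label{eq:norm}
\|f\|_g=\inf_A\Bigl\{\int_{A^c}f\,dF_g+\Bigl(\int_A\frac{f^2}{n_gK_g^-}\,dF_g\Bigr)^{1/2}\Bigr\},
\end{equation}
where $A$ ranges over Borel sets. Events outside $A$ are charged their full mass, and events inside $A$ are charged the noise of inverse weighting. Put
\[
f_1(t)=S_b(t)I(t<\tau),\qquad f_2(t)=F_a([t,\tau)),\qquad \nu(dt)=f_1(t)F_a(dt)/D .
\]
Thus $\nu$ is the law of the earlier event time in a comparable pair. Let $y(t)=n_bS_b(t)K_b(t)$ be the expected size of the risk set of group $b$, and let $q=\min(1,1/y)$. Our rates are built from
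\begin{align*}
r_1&=\frac{\|f_1\|_a}{D},\qquad\qquad
r_2=\Bigl(\iint q(s\wedge t)\,\nu(ds)\,\nu(dt)\Bigr)^{1/2},\\
r_3&=\frac{\|f_2\|_b}{D}+\Bigl(\frac{f_2(0)}{n_bD}\Bigr)^{1/2}.
\end{align*}
Here $r_1$ is the cost of observing the earlier event, $r_2$ is the cost of comparing it only with the current risk set, and $r_3$ is the cost of learning which members of group $b$ have already failed. The set $A$ appears only in the analysis. No estimator below needs it.

\subsection{IPCW Estimator}
Let $h_{ij}=I(R_i>R_j)$. Sums over $(i,j)$ run over the $n_{ab}$ ordered pairs with $G_i=a$, $G_j=b$ and $i\ne j$. Define
\[
\widehat N(h)=\frac1{n_{ab}}\sum_{(i,j)}h_{ij}\,w_i\,I(O_i<\tau)\,v_j(O_i),
\qquad
\widehat\theta=\frac{\widehat N(h)}{\widehat N(1)},
\]
where $\widehat N(1)$ has every $h_{ij}$ replaced by one. When no event time equals a censoring time, this is estimator (7) of \citet{wang2026}. The left limit in $w_i$ accommodates such ties.

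\paragraph{Assumptions.}
\begin{enumerate}
\item \textbf{Sampling.} Individuals are independent, and identically distributed within each group.
\item \textbf{Independent censoring within groups.} $U\perp(T,R)\mid G$.
\item \textbf{Continuous event times.} $F_a$ and $F_b$ have no atoms.
\end{enumerate}

\begin{prop}\label{prop:ipcw}
Under Assumptions 1--2, every design satisfies $\risk(\widehat\theta)\le C(r_1+r_2)$. Under Assumptions 1--3,
\[
c\,(r_1+r_2)\le\risk(\widehat\theta)\le C\,(r_1+r_2).
\]
\end{prop}
\begin{proof}
See Appendices~\ref{app:ipcw} and~\ref{app:ipcwlower}.
\end{proof}

\paragraph{Proof intuition.}
Given all event times and scores, each censoring moves the weight of a randomly chosen individual onto the others at risk. A weighted sum over pairs is therefore a martingale plus a small drift, and its error is at most a constant times the standard deviation obtained with the true weights. Where that standard deviation is too large, we use instead that each pair weight has mean at most one. Uniform consistency of $\widehat K_g$ is never needed.

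\begin{cor}\label{cor:cons}
Consider any sequence of designs satisfying Assumptions 1--2, and let $T^*\sim\nu$. Then $\risk(\widehat\theta)\to0$ if
\begin{equation}\label{eq:cons}
\frac{n_aD\,K_a^-(T^*)}{S_b(T^*)}\xrightarrow{P}\infty
\qquad\text{and}\qquad
n_bS_b(T^*)K_b(T^*)\xrightarrow{P}\infty .
\end{equation}
Under Assumption 3, condition \eqref{eq:cons} is also necessary.
\end{cor}
\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

For fixed laws and growing groups, \eqref{eq:cons} says only that $K_a^-(T^*)K_b(T^*)>0$ almost surely. If $K_a,K_b\ge\kappa>0$ on $[0,\tau)$, as \citet{wang2026} assume, then taking $A=[0,\tau)$ and $q\le1/y$ gives
\[
\risk(\widehat\theta)\le C\,\{\kappa D\min(n_a,n_b)\}^{-1/2}.
\]
This recovers their consistency theorem, now with a rate that is uniform over scores.

\subsection{Complement-Weighted Estimator}
The weight $v_j(t)$ stands in for $I(T_j>t)$, and it discards the score of $j$ once $j$ is censored. We can instead write $I(T_j>t)=1-I(T_j\le t)$ and weight only the second term. For $a\ne b$, define
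\[
\widetilde N(h)=\frac1{n_an_b}\sum_{(i,j)}h_{ij}\,w_i\,I(O_i<\tau)\,\bigl\{1-w_jI(O_j\le O_i)\bigr\}.
\]
Let $\widetilde\theta$ be the point of $[0,1]$ nearest to $\widetilde N(h)/\widetilde N(1)$, with $\widetilde\theta=0$ if $\widetilde N(1)\le0$. It uses the same two KM curves as $\widehat\theta$ and has no tuning parameter.

\begin{prop}\label{prop:comp}
Under Assumptions 1--2, every design with $a\ne b$ satisfies
\[
\risk(\widetilde\theta)\le C\,(r_1+r_3).
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:comp}.
\end{proof}

\paragraph{Proof intuition.}
Censoring in group $b$ now affects only the subtracted events, and an event at time $t$ matters only to the fraction $f_2(t)$ of group $a$ that fails between $t$ and $\tau$. The delicate term is the product of the errors of the two groups. We split it at the time when the accumulated noise in group $b$ reaches $S_b$. The earlier part is absorbed by the first-order errors, and the later part by $r_3$.

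\subsection{Minimax Optimality}
Define
\[
(\theta^\star,\rho)=(\widehat\theta,\;r_1)\ \text{ if }a=b,
\qquad
(\theta^\star,\rho)=(\widetilde\theta,\;r_1+r_3)\ \text{ if }a\ne b .
\]
For an integer $1\le k\le\min(n_a,n_b)/2$, let $\rho_k$ be $\rho$ with each $n_g$ replaced by $n_g/k$. Form $k$ disjoint blocks, each with $\lfloor n_g/k\rfloor$ members of group $g$, and let $\theta^\star_k$ be a median of the $k$ values of $\theta^\star$. This is the median device of \citet{nemirovsky1983}.

\paragraph{Assumption.}
\begin{enumerate}\setcounter{enumi}{3}
\item \textbf{Overlap of event times.} There is $\eta\in(0,1]$ such that, for all $s\in[0,\tau)$,
\begin{align*}
\Pr(T>T'\wedge\tau\mid T>s,\,T'>s)&\ge\eta,\\
\Pr(T'>T\mid s<T<\tau,\,T'>s)&\ge\eta,
\end{align*}
whenever the conditioning event has positive probability.
\end{enumerate}

\begin{remark}\label{rem:overlap}
Under Assumption 3, overlap holds in each of the following cases.
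\begin{itemize}
\item If $a=b$, it holds with $\eta=1/2$, by symmetry.
\item If $S_a(\tau),S_b(\tau)\ge\eta$, it holds because surviving past $\tau$ suffices in both inequalities.
\item If the ratio of the two hazards lies in $[1/L,L]$ on $[0,\tau)$, it holds with $\eta=1/(1+L)$. Indeed, given $s<T\wedge T'<\tau$, each individual is the first to fail with probability at least $1/(1+L)$.
\end{itemize}
\end{remark}

\begin{prop}\label{prop:minimax}
Under Assumptions 1--4,
\[
c\,\eta^2\rho\le\risk^*\le\risk(\theta^\star)\le C\rho .
\]
Moreover, for every integer $1\le k\le\min(n_a,n_b)/2$, with suprema over scores,
\[
\inf_{\check\theta}\sup\Pr\bigl(|\check\theta-\theta|\ge c\,\eta^2\rho_k\bigr)\ge\tfrac14e^{-k},
\qquad
\sup\Pr\bigl(|\theta_k^\star-\theta|>C\rho_k\bigr)\le e^{-k}.
\]
In particular, if $a=b$, then Assumptions 1--3 alone imply $\risk(\widehat\theta)\le C\risk^*$.
\end{prop}
\begin{proof}
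See Appendix~\ref{app:minimax}.
\end{proof}

\paragraph{Proof intuition.}
We start from an uninformative score and raise it for events at times that censoring tends to hide. On its own this change could be detected, because the scores of censored individuals are observed. We therefore lower the scores of somewhat later events by a compensating amount. Overlap ensures that enough members of the other group fail in between, or that the horizon intervenes, so that the xCI still moves.

\begin{remark}[Overlap cannot simply be dropped]\label{rem:adapt}
Let $\tau=3$ and $n_a=n_b=n$. Group $a$ is uncensored, with $T$ uniform on $(0,1)\cup(2,3)\cup(4,5)$. All of group $b$ is censored at time $1$. Let $T'$ be uniform on $(1,2)$ in design I and on $(4,5)$ in design II. Then $\risk^*\le Cn^{-1/2}$ in both designs, by Propositions~\ref{prop:ipcw} and~\ref{prop:comp} respectively. For the score $R=I(T<1)$, $R'=1/2$, the data have the same law in both designs, while $\theta$ is $1$ in design I and $1/2$ in design II. An estimator that is not told the design therefore has risk at least $1/4$ in one of them.
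\end{remark}

\subsection{The Root-$n$ Regime}

\begin{prop}\label{prop:clt}
Suppose Assumptions 1--3 hold. Fix the event-time laws, the censoring laws and $\tau$, and let $n_g/n\to\pi_g\in(0,\infty)$. Put
\[
\mathcal I=\int\frac{f_1^2}{K_a}\,dF_a+\int\frac{f_2^2}{K_b}\,dF_b .
\]
\begin{enumerate}
\item[(i)] Under Assumption 4, $\risk^*=O(n^{-1/2})$ if and only if $\mathcal I<\infty$.
\item[(ii)] Suppose $\mathcal I<\infty$ and $S_g(t)K_g(t)>0$ for all $t<\tau$ and $g\in\{a,b\}$. For every fixed score with $0<\theta<1$, the error $\sqrt n(\theta^\star-\theta)$ converges in law to a centered, possibly degenerate, normal distribution.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

\paragraph{Proof intuition.}
Up to any time $t<\tau$, classical KM theory gives a normal limit. Our finite-sample bounds show that pairs with a later first event contribute little, uniformly in $n$, once $t$ is close to $\tau$.

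\section{Impact of Censoring on the Accuracy of xCI}\label{sec:examples}
We now evaluate the rates in three settings, all with $n_a=n_b=n$ and all satisfying Assumptions 1--4. The calculations are in Appendix~\ref{app:examples}. Write
\[
e_n(x)=
\begin{cases}
n^{-1/2},&x<2,\\
(\log n/n)^{1/2},&x=2,\\
n^{-1/x},&x>2 .
\end{cases}
\]
In the first two settings, $\asymp$ hides constants that depend on the fixed laws.

\subsection{Follow-Up That Fades at the Horizon}
Let $a\ne b$ and $\tau=1$. Suppose both event-time densities are bounded above and away from zero on $[0,1]$, and $S_a(1),S_b(1)>0$. Let $K_a(t)\asymp(1-t)^\alpha$ and $K_b(t)\asymp(1-t)^\beta$ on $[0,1)$, with $\alpha,\beta\ge0$. Then
\begin{align*}
\risk(\widehat\theta)&\asymp e_n\bigl(\max\{1+\alpha,\ \beta\}\bigr),\\
\risk(\widetilde\theta)\asymp\risk^*&\asymp e_n\bigl(\max\{1+\alpha,\ (1+\beta)/2\}\bigr).
\end{align*}
IPCW thus loses a power of $n$ exactly when $\beta>\max(2,1+\alpha)$. Table~\ref{tab:rates} lists some values.

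\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\beta=1$ & $\beta=2$ & $\beta=5/2$ & $\beta=5$\\
\midrule
IPCW & $n^{-1/2}$ & $(\log n/n)^{1/2}$ & $n^{-2/5}$ & $n^{-1/5}$\\
Complement-weighted (minimax) & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/3}$\\
\bottomrule
\end{tabular}
\caption{Exact order of the risk for the between-group xCI when $\alpha=0$.}
\label{tab:rates}
\end{table}

\subsection{The Untruncated Index}
Let $\tau=\infty$, $S_g(t)=e^{-\lambda_gt}$ and $K_g(t)=e^{-\mu_gt}$. Then
\[
\risk(\widehat\theta)\asymp\risk^*\asymp
e_n\Bigl(\frac{\max(\lambda_a+\mu_a,\ \lambda_b+\mu_b)}{\lambda_a+\lambda_b}\Bigr).
\]
For a single group with censored fraction $\pi_c=\mu_a/(\lambda_a+\mu_a)$, the untruncated concordance index can therefore be estimated at the root-$n$ rate if and only if $\pi_c<3/4$. For $\pi_c>3/4$ the best rate is $n^{-2(1-\pi_c)}$.

\subsection{Rare Events under Positivity}
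The two estimators can differ greatly even under the assumptions of \citet{wang2026}. Let $a\ne b$, with $K_a=1$ and $K_b=\kappa$ on $[0,\tau]$, where $1/n\le\kappa\le1/4$. Give both groups the same continuous event-time law, with $\Pr(T<\tau)=\sqrt\kappa$. Then
\[
\risk(\widehat\theta)\ge c\,(n\kappa)^{-1/2},\qquad
\risk(\widetilde\theta)\le C\,(n\sqrt\kappa)^{-1/2}.
\]

\section{Discussion}
The results suggest estimating the two kinds of xCI differently. Within a group, for continuous event times, no estimator improves on the worst-case error of IPCW by more than a constant. Between groups, complement weighting can be much more accurate when the group of the later patient has the poorer follow-up. The upper bounds extend to xCI differences and to the minimum xCI by the triangle inequality.

The analysis has limits. First, it retains Assumption 2, so it does not cover the covariate-dependent censoring handled by \citet{gerds2013} and \citet{breum2024}. Second, the score must be prespecified or trained on independent data. Third, optimality is in the worst case over scores and up to constants. We do not claim semiparametric efficiency, our constants are too large for practical confidence intervals, and we report no numerical experiments. Finally, we have not determined the best dependence on $\eta$, and when overlap fails IPCW can be the better choice, as in design I of Remark~\ref{rem:adapt}.

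\section{Conclusion}
Under independent censoring within groups, the consistency theorem for the xCI extends to a finite-sample bound that needs neither positivity nor truncation. For continuous event times this bound is the exact order of the worst-case error of IPCW, and it is the minimax rate within a group. Between groups with overlapping continuous event times, the minimax rate can be faster, and complement weighting attains it.

\appendix

\section{Auxiliary Results}

\subsection{Plug-in and oracle censoring weights}
In this subsection we condition on $\mathcal T$, the collection of all event times and scores.

Put $\Gamma_g=-\log K_g$ and $\Gamma_g^-=-\log K_g^-$. We may generate the censoring times as $U_i=\inf\{t\ge0:\Gamma_{G_i}(t)\ge\mathcal E_i\}$, with independent standard exponential clocks $\mathcal E_i$. For each fixed $t$, almost surely,
\[
U_i>t\iff\mathcal E_i>\Gamma_{G_i}(t),\qquad U_i\ge t\iff\mathcal E_i>\Gamma^-_{G_i}(t).
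\]
Let $x_i=\Gamma^-_{G_i}(T_i)$. Say that $i$ is \emph{at risk} at clock time $x$ if $x<x_i$ and $x\le\mathcal E_i$, and that $i$ \emph{rings} at $\mathcal E_i$ if $\mathcal E_i<x_i$. Each individual at risk rings at rate one, and those who ring are exactly those who are censored.

Let $M_g(x)$ be the number at risk in group $g$. Its values at the successive rings of that group are distinct positive integers. At the rings of the $c_g(s)$ individuals censored at time $s$, these values are $Y_g(s)+c_g(s),\dots,Y_g(s)+1$. The corresponding factors $1-1/M_g$ therefore telescope to the KM factor at $s$. For finite $x\le x_i$, define
\[
\omega_i(x)=I(\mathcal E_i>x)\prod_{\substack{\text{rings }z\le x\\ \text{in group }G_i}}\frac{M_{G_i}(z)}{M_{G_i}(z)-1},
\qquad
\omega_i^\circ(x)=I(\mathcal E_i>x)\,e^{x},
\]
where $\omega_i(x)=0$ if $\mathcal E_i\le x$. Then $\omega_i\le n_{G_i}$, and
\[
w_i=\omega_i(x_i),\qquad v_j(t)=\omega_j(\Gamma_{G_j}(t))\quad\text{for }t<T_j,
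\]
provided the arguments are finite. If an argument is infinite, the weight is almost surely zero. The $\omega_i^\circ$ are the oracle weights, with $K_g$ in place of $\widehat K_g$.

A \emph{term} $p$ consists of one or two distinct individuals from groups $a$ and $b$, with a finite nonrandom deadline $s_{p,i}\le x_i$ for each $i\in p$. Put $W_p=\prod_{i\in p}\omega_i(s_{p,i})$, and define $W_p^\circ$ likewise.

\begin{lemma}\label{lem:weights}
The following hold conditionally on $\mathcal T$.
\begin{enumerate}
\item[(i)] For a product of at most four factors, with repeated individuals allowed and finite $s_m\le x_{i_m}$, we have $\E\prod_m\omega_{i_m}(s_m)\le24\,\E\prod_m\omega^\circ_{i_m}(s_m)$.
\item[(ii)] $\E W_p\le1$ for every term $p$.
\item[(iii)] For finitely many terms and constants $H_p\ge0$,
\[
\E\Bigl|\sum_pH_p(W_p-1)\Bigr|\le35\,\sd\Bigl(\sum_pH_pW_p^\circ\Bigr).
\]
\end{enumerate}
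\end{lemma}

For a single individual, (ii) is a form of the downward bias of KM integrals \citep{mauro1985}.

\begin{proof}
(i) Condition on $\mathcal A=\{\mathcal E_{i_m}>s_m\text{ for all }m\}$. The clocks remain independent, with hazards at most one. Fix $m$, and write $M$ for the number at risk in the group of $i_m$. Before $s_m$, individual $i_m$ is at risk and cannot ring, so rings in this group occur at rate at most $M-1$. Let $\Pi(x)$ be the product of $1+4/(M-1)$ over these rings up to $x$. Then $e^{-4x}\Pi(x)$ is a supermartingale on $[0,s_m]$. Every factor in
\[
\prod_{r=1}^\ell\frac{(1+1/r)^4}{1+4/r}=\frac{24(\ell+1)^4}{(\ell+1)(\ell+2)(\ell+3)(\ell+4)}\le24
\]
is at least one, and the values of $M-1$ at the rings are distinct positive integers. Hence $\omega_{i_m}(s_m)^4\le24\,\Pi(s_m)$, and so $\E[e^{-4s_m}\omega_{i_m}(s_m)^4\mid\mathcal A]\le24$. H\"older's inequality gives $\E[\prod_me^{-s_m}\omega_{i_m}(s_m)\mid\mathcal A]\le24$. The product vanishes off $\mathcal A$, so multiplying by $\Pr(\mathcal A)\prod_me^{s_m}=\E\prod_m\omega_{i_m}^\circ(s_m)$ proves (i).

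(ii) Let $W_p(x)=\prod_{i\in p}\omega_i(x\wedge s_{p,i})$. This bounded process starts at one, ends at $W_p$ and changes only at rings. Call $i\in p$ \emph{active} at $x$ if $x<s_{p,i}$. If $W_p(x-)>0$, all active members are at risk.

Consider a group with $M\ge1$ individuals at risk, of whom $d\in\{0,1,2\}$ are active in $p$. If $d=0$, its rings do not change $W_p$. Otherwise, a ring by one of these $d$ sends $W_p$ to zero, and a ring by one of the other $M-d$ multiplies it by $\{M/(M-1)\}^d$. Adding these contributions, the group gives $W_p$ the drift $-\delta\,W_p(x-)$, where
\[
\delta=
\begin{cases}
0,&d=0,\ \text{or }d=1\text{ and }M\ge2,\\
1,&d=M=1,\\
M/(M-1)^2,&d=2 .
\end{cases}
\]
In each case $0\le\delta\le2d/M$. Thus $W_p(x)$ is a supermartingale, which proves (ii).

(iii) Let $Z_i(x)$ be the sum of $H_pW_p(x-)$ over the terms in which $i$ is active. It vanishes unless $i$ is at risk. Put $Q=\E\int_0^\infty\sum_iZ_i(x)^2\,dx$. We split $\sum_pH_p\{W_p(x)-1\}$ into its integrated drift and a martingale.

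By $\delta\le2d/M$ and Cauchy--Schwarz, the absolute drift is at most
\[
\sum_{g:M_g>0}\frac2{M_g}\sum_{i:G_i=g}Z_i
\le2\Bigl(\sum_{g:M_g>0}\frac1{M_g}\Bigr)^{1/2}\Bigl(\sum_iZ_i^2\Bigr)^{1/2}.
\]
Rings in group $g$ occur at rate $M_g$, so
\[
\E\int_0^\infty\frac{I(M_g>0)}{M_g}\,dx=\E\sum_{\text{rings }z\text{ in }g}M_g(z)^{-2}\le\frac{\pi^2}6 .
\]
There are at most two groups. By Cauchy--Schwarz again, the integrated drift has mean absolute value at most $2(\pi^2/3)^{1/2}Q^{1/2}\le4Q^{1/2}$.

For $d\in\{1,2\}$ and $M>d$ we have $\{M/(M-1)\}^d-1\le2d/M$. A ring by individual $l$ in group $g$ therefore changes the sum by at most $Z_l+(2/M_g)\sum_{i:G_i=g}Z_i$. By the triangle inequality in $\ell^2$, the squares of these bounds, summed over all $l$ at risk, total at most $9\sum_iZ_i^2$. The martingale thus has second moment at most $9Q$, and the left side of (iii) is at most $7Q^{1/2}$.

Finally, let $d_{pp'}(x)$ count the individuals active in both $p$ and $p'$. Since $\E\omega_i^\circ(s)\omega_i^\circ(s')=e^{s\wedge s'}$, the oracle processes satisfy $\E W_p^\circ(x)W_{p'}^\circ(x)=\exp\int_0^xd_{pp'}$. By (i),
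\begin{align*}
Q&\le24\sum_{p,p'}H_pH_{p'}\int_0^\infty d_{pp'}(x)\exp\Bigl(\int_0^xd_{pp'}\Bigr)dx\\
&=24\sum_{p,p'}H_pH_{p'}\bigl(\E W_p^\circ W_{p'}^\circ-1\bigr)
=24\Var\Bigl(\sum_pH_pW_p^\circ\Bigr).
\end{align*}
As $7\sqrt{24}<35$, (iii) follows.
\end{proof}

\subsection{A formula for the error functional}

\begin{lemma}\label{lem:norm}
Let $f\ge0$ be bounded. The infimum in \eqref{eq:norm} may be restricted to sets on which $K_g^-$ is bounded away from zero. If $\int f\,dF_g>0$, there is a unique $\varepsilon>0$ such that
\[
\int f\psi\,dF_g=\varepsilon,\qquad\text{where }\psi=\min\Bigl\{1,\frac{f}{\varepsilon n_gK_g^-}\Bigr\}.
\]
It satisfies $n_g\int\psi^2K_g^-\,dF_g\le1$ and $\varepsilon\le\|f\|_g\le2\varepsilon$.
\end{lemma}
\begin{proof}
If $A$ gives a finite value in \eqref{eq:norm}, then $f=0$ almost everywhere on $A\cap\{K_g^-=0\}$. Replacing $A$ by $A\cap\{K_g^-\ge\delta\}$ and letting $\delta\downarrow0$ proves the first claim.

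As a function of $\varepsilon$, the integral $\int f\psi\,dF_g$ is continuous, positive and nonincreasing, so it has a unique fixed point. The bound on $\int\psi^2K_g^-\,dF_g$ follows from $n_gK_g^-\psi\le f/\varepsilon$. For any $A$, bound $\psi$ by one on $A^c$ and apply Cauchy--Schwarz on $A$. This gives $\varepsilon\le\|f\|_g$. For $A=\{\psi<1\}$, each of the two summands in \eqref{eq:norm} is at most $\varepsilon$.
\end{proof}

Since $q$ is nonnegative and nondecreasing, the form
\[
\langle\mu,\mu'\rangle=\iint q(s\wedge t)\,\mu(ds)\,\mu'(dt)
\]
is positive semidefinite on finite signed measures. In this notation $r_2^2=\langle\nu,\nu\rangle$. Also,
\begin{equation}\label{eq:r2}
\nu(y\le x)^2/x\le r_2^2\le\int q\,d\nu\qquad\text{for all }x\ge1 .
\end{equation}

\section{Proofs of the Upper Bounds}\label{app:upper}
Write $N(h)=\theta D$ and $N(1)=D$. It suffices to estimate these two quantities. To see this, let $e$ be the point of $[0,1]$ nearest to $X/X'$ if $X'>0$, and let $e=0$ otherwise. Then
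\begin{equation}\label{eq:ratio}
D\,|e-\theta|\le|X-N(h)|+|X'-N(1)| .
\end{equation}
This is clear if $X'\le0$. If $X'>0$, then $e$ lies between $\theta$ and $X/X'$, so $(e-\theta)(X-eX')\ge0$. Hence $D(e-\theta)^2\le(e-\theta)\{X-\theta D+e(D-X')\}$, which gives \eqref{eq:ratio}.

The lemmas below hold both for $h_{ij}=I(R_i>R_j)$ and for $h_{ij}=1$. For use in Appendix~\ref{app:limits}, we prove them with the earlier event restricted to a window $J=[t_0,\tau)$. That is, we replace $[0,\tau)$ by $J$ in $\widehat N,\widetilde N,N,D,f_1$ and $\nu$, put $f_2(t)=F_a(J\cap[t,\infty))$, and assume $D>0$. The main text is the case $t_0=0$. For a set $A$ on which $K_a^-$ is bounded away from zero, write
\[
V_A=\frac1{D^2}\int_A\frac{f_1^2}{n_aK_a^-}\,dF_a .
\]
By Lemma~\ref{lem:norm}, $r_1$ is the infimum of $\nu(A^c)+V_A^{1/2}$ over such sets.

\subsection{Upper bound in Proposition~\ref{prop:ipcw}}\label{app:ipcw}
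By \eqref{eq:ratio}, the upper bound follows from the next lemma.

\begin{lemma}\label{lem:ipcw}
Under Assumptions 1--2, $\E|\widehat N(h)-N(h)|\le CD(r_1+r_2)$.
\end{lemma}
\begin{proof}
Fix $A$ as above and let $A'=A\cap J\cap\{y\ge1\}$. By \eqref{eq:r2}, $\nu(A'^c)\le\nu(A^c)+r_2$. Split both $\widehat N(h)/D$ and $N(h)/D$ according to whether the earlier event time lies in $A'$. The parts outside $A'$ are nonnegative, and by Lemma~\ref{lem:weights}(ii) each has mean at most $\nu(A'^c)$. They contribute at most $2\nu(A'^c)$ to the error.

The part of $\widehat N(h)/D$ inside $A'$ is $\sum_pH_pW_p$. Here $p=(i,j)$ ranges over pairs with $T_i\in A'$ and $T_i<T_j$, with $H_p=h_{ij}/(n_{ab}D)$ and $W_p=w_iv_j(T_i)$. Its oracle version $N^\circ=\sum_pH_pW_p^\circ$ is a U-statistic with kernel
\[
\mathsf k_{ij}=\frac{h_{ij}\,\Delta_i\,I(O_i\in A',\,O_j>O_i)}{D\,K_a^-(O_i)K_b(O_i)} .
\]
We have $\E(N^\circ\mid\mathcal T)=\sum_pH_p$, and $\E N^\circ$ is the part of $N(h)/D$ inside $A'$. Lemma~\ref{lem:weights}(iii) and the law of total variance give
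\[
\E\Bigl|\sum_pH_pW_p-\E N^\circ\Bigr|
\le35\,\E\sd(N^\circ\mid\mathcal T)+\sd\{\E(N^\circ\mid\mathcal T)\}\le36\sd(N^\circ).
\]

Let $\mathsf k_1$ and $\mathsf k_2$ be the conditional means of $\mathsf k_{ij}$ given the data of $i$ and of $j$, respectively. Whether or not $a=b$, the Hoeffding decomposition yields
\[
\Var(N^\circ)\le4\Bigl(\frac{\E\mathsf k_1^2}{n_a}+\frac{\E\mathsf k_2^2}{n_b}+\frac{\E\mathsf k_{ij}^2}{n_an_b}\Bigr).
\]
First, $0\le\mathsf k_1\le\Delta_iI(T_i\in A')S_b(T_i)/\{DK_a^-(T_i)\}$, so $\E\mathsf k_1^2/n_a\le V_A$. Second,
\[
0\le\mathsf k_2\le\int_{A'}\frac{I(O_j>t)}{S_b(t)K_b(t)}\,\nu(dt),
\quad\text{so}\quad
\frac{\E\mathsf k_2^2}{n_b}\le\int_{A'}\!\int_{A'}\frac{\nu(ds)\,\nu(dt)}{y(s\wedge t)}\le r_2^2 .
\]
Third, because $y\ge1$ on $A'$,
\[
\frac{\E\mathsf k_{ij}^2}{n_an_b}\le\frac1{D^2}\int_{A'}\frac{S_b^2}{n_aK_a^-\,y}\,dF_a\le V_A .
\]
The total error is therefore at most $2\nu(A^c)+2r_2+72(2V_A+r_2^2)^{1/2}$. Take the infimum over $A$.
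\end{proof}

\begin{lemma}\label{lem:within}
If $a=b$ and $F_a$ is continuous, then $r_2\le r_1$.
\end{lemma}
\begin{proof}
Split $\nu$ into its restrictions to $A^c$ and $A$. The triangle inequality for $\langle\cdot,\cdot\rangle$ and $q\le1$ give
\[
r_2\le\nu(A^c)+\Bigl(2\int_Aq(t)\,\nu((t,\infty))\,\nu(dt)\Bigr)^{1/2}.
\]
Now $\nu((t,\infty))\le S_a(t)^2/(2D)$, $q\le1/(n_aS_aK_a)$, and $K_a=K_a^-$ holds $F_a$-almost everywhere. The second summand is thus at most $V_A^{1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp}}\label{app:comp}
By \eqref{eq:ratio}, it suffices to prove the following.

\begin{lemma}\label{lem:comp}
Under Assumptions 1--2 with $a\ne b$, $\E|\widetilde N(h)-N(h)|\le CD(r_1+r_3)$.
\end{lemma}
\begin{proof}
Censored individuals have $w=0$, so $\widetilde N(h)=X_1-X_2$, where
\begin{align*}
X_1&=\frac1{n_an_b}\sum_{(i,j)}h_{ij}\,w_i\,I(T_i\in J,\ T_j>T_i),\\
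X_2&=\frac1{n_an_b}\sum_{(i,j)}h_{ij}\,w_i\,(w_j-1)\,I(T_i\in J,\ T_j\le T_i).
\end{align*}

\emph{Step 1: the term $X_1$.} This is $\widehat N(h)$ for the design in which group $b$ is uncensored. In that design
\[
r_2^2\le\frac1{n_bD^2}\int_J\!\int_JS_b(s\vee t)\,F_a(ds)\,F_a(dt)\le\frac{f_2(0)}{n_bD}.
\]
Lemma~\ref{lem:ipcw} gives $\E|X_1-N(h)|\le CD(r_1+r_3)$.

\emph{Step 2: a crossing time.} Fix $A$ as above, and a set $B$ on which $K_b^-$ is bounded away from zero. Define the finite measure $d\mu=I_B\,dF_b/(n_bK_b^-)$ and
\[
\ell_1=\int_{B^c}f_2\,dF_b,\qquad \ell_2^2=\int f_2^2\,d\mu,\qquad\sigma(t)^2=\mu([0,t]).
\]
Let $u=\inf\{t\ge0:\sigma(t)\ge S_b(t)\}$, with the convention $f_2(\infty)=S_b(\infty)=0$. By right continuity, and because $f_2$ is nonincreasing,
\begin{equation}\label{eq:cross}
\sigma<S_b\ \text{ on }[0,u),\qquad S_b(u)f_2(u)\le\sigma(u)f_2(u)\le\ell_2 .
\end{equation}
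Put $B'=B\cap[0,u]$. By Lemma~\ref{lem:weights}(ii), $\E(w_i|w_j-1|\mid\mathcal T)\le2$. The summands of $X_2$ with $T_j\notin B'$ therefore contribute to $\E|X_2|$ at most
\[
2\int_{B'^c}f_2\,dF_b\le2\{\ell_1+S_b(u)f_2(u)\}\le2(\ell_1+\ell_2).
\]

\emph{Step 3: the remaining summands.} Let $\|\cdot\|_*$ be the $L^2$ norm for the restriction of $\mu$ to $[0,u]$, and put
\[
\widehat f(t)=\frac1{n_a}\sum_{i:G_i=a}w_i\,I(T_i\in J)\,I(t\le T_i).
\]
Given $\mathcal T$ and the censoring times of group $a$, the remaining summands form a sum $\sum_jH_j(w_j-1)$ with constants $0\le H_j\le I(T_j\in B')\widehat f(T_j)/n_b$. Lemma~\ref{lem:weights}(iii), applied to group $b$ alone, bounds its conditional mean absolute value by $35\{\sum_jH_j^2/K_b^-(T_j)\}^{1/2}$. The function $\widehat f$ is independent of group $b$. By Jensen's inequality, the contribution to $\E|X_2|$ is at most $35\,\E\|\widehat f\|_*$.

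Write $\widehat f=\widehat f^{(1)}+\widehat f^{(2)}+\widehat f^{(3)}$ according to whether $T_i$ lies in $[u,\infty)$, in $[0,u)\setminus A$ or in $[0,u)\cap A$. Note that $\|I_{[0,t]}\|_*=\sigma(t\wedge u)$. The triangle inequality, Lemma~\ref{lem:weights}(ii) and \eqref{eq:cross} give
\[
\E\|\widehat f^{(1)}\|_*\le\sigma(u)f_2(u)\le\ell_2,\qquad
\E\|\widehat f^{(2)}\|_*\le\int_{A^c}f_1\,dF_a=D\nu(A^c).
\]
For the third part, Lemma~\ref{lem:weights} gives $\E(w_iw_l\mid\mathcal T)\le1$ for $i\ne l$ and $\E(w_i^2\mid\mathcal T)\le24/K_a^-(T_i)$. Expanding the square and using \eqref{eq:cross},
\[
\E\|\widehat f^{(3)}\|_*^2\le\int f_2^2\,d\mu+24\int_{A\cap J\cap[0,u)}\frac{\sigma^2}{n_aK_a^-}\,dF_a\le\ell_2^2+24D^2V_A .
\]
Altogether, $\E|X_2|\le C\{\ell_1+\ell_2+D\nu(A^c)+DV_A^{1/2}\}$. Taking infima over $A$ and $B$ gives $\E|X_2|\le C(\|f_2\|_b+Dr_1)$.
\end{proof}

\section{Proofs of the Lower Bounds}
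Assumptions 1--3 hold throughout this appendix. In particular, $K_g^-=K_g$ almost everywhere under $F_g$.

\subsection{A family of scores}
Take functions $\phi_a,\phi_b$ with values in $[-1,1]$, equal if $a=b$. Give an individual of group $g$ a sign $\xi\in\{-1,1\}$ with $\E(\xi\mid T)=\phi_g(T)$. Let the score be $\xi$ plus an independent uniform variable on $(0,1)$. Since $\Pr(R>R'\mid\xi,\xi',T,T')=1/2+(\xi-\xi')/4$,
\begin{equation}\label{eq:theta}
\theta=\frac12+\frac1{4D}\,\E\bigl[\{\phi_a(T)-\phi_b(T')\}\,I(T<T',\,T<\tau)\bigr].
\end{equation}
The \emph{null score} has $\phi_a=\phi_b=0$ and $\theta=1/2$. Relative to it, one observation from group $g$ has likelihood ratio $1+\xi m_g$, where $m_g=\E\{\phi_g(T)\mid O,\Delta\}$. Its chi-square divergence is $\E m_g^2$. The Kullback--Leibler divergence of the whole sample is therefore at most $\sum_{g\in\{a,b\}}n_g\E m_g^2$.

We use the following two-point bound \citep[Section 2.2 and Theorem 2.2]{tsybakov2009}. If two data laws have Kullback--Leibler divergence at most $k$, and their parameters differ by at least $\delta>0$, then every estimator satisfies
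\begin{equation}\label{eq:twopoint}
\Pr(|\check\theta-\theta|\ge\delta/2)\ge e^{-k}/4
\end{equation}
under one of them.

\begin{lemma}\label{lem:hide}
Consider one group, with $T\sim F$ continuous, survival function $S$ and censoring survival function $K$. For every measurable $\psi$ with values in $[0,1]$, there is $\phi$ with $|\phi|\le1$ and $\int\phi\,dF=0$ such that the following hold.
\begin{enumerate}
\item[(i)] $m=\E\{\phi(T)\mid O,\Delta\}$ satisfies $\E m^2\le\int\psi^2K\,dF$.
\item[(ii)] Let $V\in[0,\infty)$ be independent of $T$, with $\Pr(T>V\mid T>s,V>s)\ge\eta$ for every $s\ge0$ at which this is defined. Then
\[
\E\{\phi(T)I(T<V)\}\ge\frac{\eta^2}2\int\psi(s)\Pr(V>s)\,F(ds).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\chi(t)=S(t)\int_0^t\psi S^{-2}\,dF$ where $S(t)>0$, and $\chi(t)=0$ elsewhere. Since $\int_0^tS^{-2}dF=1/S(t)-1$, we have $0\le\chi\le1$. Set $\phi=\psi/2-\chi$, so that $|\phi|\le1$. By Fubini's theorem,
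\[
\int_t^\infty2\chi\,dF=\int\psi(s)\frac{S(t\vee s)^2}{S(s)^2}\,F(ds)=\int_t^\infty\psi\,dF+S(t)\chi(t).
\]
Taking $t=0$ gives $\int\phi\,dF=0$. Hence, for every $t$,
\begin{equation}\label{eq:tail}
\int_0^t\phi\,dF=-\int_t^\infty\phi\,dF=\tfrac12S(t)\chi(t).
\end{equation}

(i) We have $m=\phi(O)$ when $\Delta=1$ and, by \eqref{eq:tail}, $m=-\chi(O)/2$ when $\Delta=0$. Thus
\[
4\E m^2=\int(\psi-2\chi)^2K\,dF+Q_0,\qquad Q_0:=\E\{S(U)\chi(U)^2\}\ge0 .
\]
Where $S>0$, the chain rule gives $d\chi=(\psi-\chi)\,dF/S$. Therefore
\[
S(t)\chi(t)^2=\int_0^t(2\chi\psi-3\chi^2)\,dF .
\]
As $\chi$ is bounded, this identity extends by continuity to the points where $S=0$, including $t=\infty$. Hence $Q_0=\int(2\chi\psi-3\chi^2)K\,dF$, and
\[
4\E m^2\le\int(\psi-2\chi)^2K\,dF+2Q_0=\int(\psi^2-2\chi^2)K\,dF\le\int\psi^2K\,dF .
\]

(ii) By \eqref{eq:tail},
\[
\E\{\phi(T)I(T<V)\}=\frac12\E\{S(V)\chi(V)\}
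=\frac12\int\psi(s)\,\E\Bigl\{\frac{S(V)^2}{S(s)^2}I(V>s)\Bigr\}F(ds).
\]
The hypothesis says that $\E\{S(V)/S(s)\mid V>s\}\ge\eta$. Jensen's inequality finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:minimax}}\label{app:minimax}
\begin{proof}[Lower bounds]
In this part, $\|\cdot\|_g$ and Lemma~\ref{lem:norm} are used with $n_g/k$ in place of $n_g$. Define $V_1=T'\wedge\tau$ and $V_2=T\,I(T<\tau)$. Then $\Pr(V_1>s)=f_1(s)$ and $\Pr(V_2>s)=f_2(s)$. Assumption 4 is exactly the hypothesis of Lemma~\ref{lem:hide}(ii) for the pairs $(T,V_1)$ and $(T',V_2)$. If $\int\phi_b\,dF_b=0$, then \eqref{eq:theta} becomes
\begin{equation}\label{eq:theta2}
4D(\theta-\tfrac12)=\E\{\phi_a(T)I(T<V_1)\}+\E\{\phi_b(T')I(T'<V_2)\}.
\end{equation}

Suppose $a\ne b$. We compare the null score with three alternatives.
\begin{enumerate}
\item Take $\psi$ from Lemma~\ref{lem:norm} for $f_1$ in group $a$, take $\phi_a$ from Lemma~\ref{lem:hide}, and let $\phi_b=0$. The divergence is at most $n_a\int\psi^2K_a\,dF_a\le k$. By \eqref{eq:theta2},
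\[
\theta-\frac12\ge\frac{\eta^2}{8D}\int f_1\psi\,dF_a\ge\frac{\eta^2\|f_1\|_a}{16D}.
\]
\item If $\|f_2\|_b>0$, do the same for $f_2$ in group $b$, with $\phi_a=0$. The divergence is at most $k$, and $\theta-1/2\ge\eta^2\|f_2\|_b/(16D)$.
\item Let $\phi_a=0$ and $\phi_b=-(k/n_b)^{1/2}$. The divergence is at most $k$, and \eqref{eq:theta} gives $\theta-1/2=(k/n_b)^{1/2}/4$. Assumption 4 at $s=0$ gives $D\ge\eta f_2(0)$, so this is at least $\frac14\{\eta kf_2(0)/(n_bD)\}^{1/2}$.
\end{enumerate}
One of the three separations is at least $\eta^2\rho_k/48$.

If $a=b$, use the first construction with $\phi_b=\phi_a$. The second term of \eqref{eq:theta2} is nonnegative by Lemma~\ref{lem:hide}(ii), so the separation is at least $\eta^2\rho_k/16$.

In both cases \eqref{eq:twopoint} gives the stated probability bound. Taking $k=1$ yields $\risk^*\ge c\eta^2\rho$. All the alternatives share the given design, so knowledge of the design does not affect the argument.
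\end{proof}

\begin{proof}[Upper bounds]
Lemmas~\ref{lem:ipcw}--\ref{lem:comp} and \eqref{eq:ratio} give $\risk(\theta^\star)\le C\rho$. Since $\lfloor n_g/k\rfloor\ge n_g/(2k)$, each block estimate has risk at most $\sqrt2C\rho_k$. After enlarging $C$, Markov's inequality shows that its error exceeds $C\rho_k$ with probability at most $(2e)^{-2}$. The median can have such an error only if at least $k/2$ of the independent blocks do. This has probability at most $2^k(2e)^{-k}=e^{-k}$. The final claim of the proposition follows because Assumption 4 holds with $\eta=1/2$ when $a=b$.
\end{proof}

\subsection{Lower bound in Proposition~\ref{prop:ipcw}}\label{app:ipcwlower}
\begin{proof}
If $a=b$, combine Proposition~\ref{prop:minimax} for $\eta=1/2$ with Lemma~\ref{lem:within}. Now let $a\ne b$. Assumption 4 is not used below.

\emph{The term $r_1$.} The estimator $\widehat\theta$ does not use the scores of censored members of group $a$, so we delete them from the data. Take $\psi$ from Lemma~\ref{lem:norm} for $f_1$ in group $a$, and let $\phi_a=\psi$ and $\phi_b=0$. For the reduced data, the divergence from the null score is at most $n_a\int\psi^2K_a\,dF_a\le1$. By \eqref{eq:theta}, $\theta-1/2\ge r_1/8$. Hence \eqref{eq:twopoint} gives $\risk(\widehat\theta)\ge cr_1$.

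\emph{The term $r_2$.} We may assume $\risk(\widehat\theta)\le r_2/8$. Let $\widehat\nu$ be the probability measure with mass proportional to $w_iI(O_i<\tau)\sum_{j:G_j=b}v_j(O_i)$ at each $O_i$ in group $a$, and let $\widehat\nu=0$ if all these masses vanish. The joint law of $\widehat\nu$ and $Y_b$ does not depend on the score.

Put $\gamma(t)=r_2^{-1}\int q(s\wedge t)\,\nu(ds)$. Cauchy--Schwarz for $\langle\cdot,\cdot\rangle$ gives
\[
0\le\gamma\le q^{1/2}\le1,\qquad\int\gamma\,d\widehat\nu\le\langle\widehat\nu,\widehat\nu\rangle^{1/2}.
\]
Consider the score that is zero in group $b$ and Bernoulli with mean $\gamma(T)$ in group $a$. Its xCI is $\int\gamma\,d\nu=r_2$. The conditional mean of $\widehat\theta$, given all event and censoring times, is $\int\gamma\,d\widehat\nu$. Jensen's inequality gives $\E|\int\gamma\,d\widehat\nu-r_2|\le r_2/8$. By Markov's inequality, $\langle\widehat\nu,\widehat\nu\rangle\ge r_2^2/4$ with probability at least $3/4$.

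The process $Y_b(t)/y(t)$ is a nonnegative martingale of mean one on $\{y>0\}$, and $Y_b$ vanishes elsewhere almost surely. By the maximal inequality, $Y_b\le4y$ everywhere with probability at least $3/4$. The two events therefore hold together with probability at least $1/2$.

Now consider the score that is zero in group $a$ and an independent fair sign $\xi_j$ in group $b$. Here $\theta=1/2$. When $\widehat\nu\ne0$,
\[
\widehat\theta-\frac12=-\frac12\sum_jz_j\xi_j,\qquad z_j=\int\frac{I(O_j>t)}{Y_b(t)}\,\widehat\nu(dt).
\]
On the intersection of the two events,
\[
\sum_jz_j^2=\iint\frac{\widehat\nu(ds)\,\widehat\nu(dt)}{Y_b(s\wedge t)}\ge\frac{\langle\widehat\nu,\widehat\nu\rangle}4\ge\frac{r_2^2}{16}.
\]
Khintchine's inequality $\E|\sum_jz_j\xi_j|\ge(\sum_jz_j^2/3)^{1/2}$, applied conditionally on the times, gives $\risk(\widehat\theta)\ge r_2/(16\sqrt3)$.
\end{proof}

\section{Proofs of Corollary~\ref{cor:cons} and Proposition~\ref{prop:clt}}\label{app:limits}

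\begin{proof}[Proof of Corollary~\ref{cor:cons}]
Let $\Omega=S_b(T^*)/\{n_aDK_a^-(T^*)\}$. By Lemma~\ref{lem:norm}, $r\le r_1\le2r$, where $r\in(0,1]$ solves $r=\E\min(1,\Omega/r)$. If $r\to0$, then $\E\min(1,\Omega)\le r\to0$, so $\Omega\to0$ in probability. Conversely, suppose $\Omega\to0$ in probability and fix $\delta>0$. Eventually $\E\min(1,\Omega/\delta)<\delta$, which forces $r<\delta$.

Thus $r_1\to0$ is equivalent to the first half of \eqref{eq:cons}. By \eqref{eq:r2}, $r_2\to0$ is equivalent to the second half. Now apply Proposition~\ref{prop:ipcw}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
(i) If $\mathcal I<\infty$, taking $A=[0,\infty)$ in \eqref{eq:norm} gives $\rho=O(n^{-1/2})$. Conversely, suppose $\risk^*=O(n^{-1/2})$. By Proposition~\ref{prop:minimax}, $\|f_1\|_a=O(n^{-1/2})$. There are thus sets $A_n$ with $\int_{A_n^c}f_1\,dF_a\to0$ and $\int_{A_n}f_1^2/K_a\,dF_a=O(1)$. Along a subsequence, $I_{A_n}\to1$ almost everywhere under $f_1\,dF_a$. Fatou's lemma gives $\int f_1^2/K_a\,dF_a<\infty$. If $a\ne b$, the same argument applies to $f_2$. If $a=b$, use $f_2\le f_1$.

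(ii) Let $N^\star$ be $\widehat N$ if $a=b$ and $\widetilde N$ otherwise. Put $\Xi_n=\sqrt n\{N^\star(h)-\theta N^\star(1)\}$. For $t<\tau$, let $\Xi_{n,t}$ be the contribution of the pairs with $O_i<t$, centered at its population counterpart.

Apply Lemmas~\ref{lem:ipcw}--\ref{lem:comp} to the window $[t,\tau)$. For a constant $C_\pi$ depending only on $\pi_a$ and $\pi_b$, we obtain $\limsup_n\E|\Xi_n-\Xi_{n,t}|\le C_\pi\delta_t$, where
\[
\delta_t=\Bigl(\int_{[t,\tau)}\frac{f_1^2}{K_a}\,dF_a\Bigr)^{1/2}
+\Bigl(\int\frac{f_2(s\vee t)^2}{K_b(s)}\,F_b(ds)\Bigr)^{1/2}+f_2(t).
\]
If the window has $D=0$, then it has $F_a$-measure zero, because $S_b>0$ on it, and the bound is trivial. By dominated convergence, $\delta_t\to0$ as $t\uparrow\tau$.

For fixed $t$ we use the classical linearization of the KM estimator \citep[Theorem 20.8 and Section 20.3]{vaart1998}. If $S_g(t)K_g(t)>0$, then, uniformly in $s\le t$,
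\[
\frac1{\widehat K_g(s)}-\frac1{K_g(s)}=\frac1{n_g}\sum_{l:G_l=g}\zeta_g(s;O_l,\Delta_l)+o_p(n^{-1/2}),
\]
where $\zeta_g$ is bounded and has mean zero for each $s$, and both sides are uniformly $O_p(n^{-1/2})$. Substitute this expansion, and its left limits, into $\Xi_{n,t}$. Products of two estimation errors, and summands with a repeated index, contribute $o_p(1)$. What remains is $\sqrt n$ times a finite sum of centered one- and two-sample U-statistics with bounded kernels. Their Hoeffding projections and the central limit theorem give $\Xi_{n,t}\Rightarrow\mathcal N(0,\varsigma_t^2)$ for some $\varsigma_t\ge0$.

In the bounded Lipschitz metric, the limits for $t$ and $t'$ are within $C_\pi(\delta_t+\delta_{t'})$ of each other. They therefore converge as $t\uparrow\tau$, necessarily to a centered normal law. By the triangle inequality, $\Xi_n$ converges to the same law. Finally, $N^\star(1)\to D$ in probability by Lemmas~\ref{lem:ipcw}--\ref{lem:comp}. Since $0<\theta<1$, projection onto $[0,1]$ has no effect with probability tending to one. Slutsky's theorem completes the proof.
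\end{proof}

\section{Calculations for Section~\ref{sec:examples}}\label{app:examples}
Let $\upsilon(t)$ be the fraction of the measure $f\,dF_g$ that lies above $t$. For continuous $F_g$, it is uniform on $(0,1)$ under the normalized measure. If $f/K_g\asymp\upsilon^{1-x}$, the equation in Lemma~\ref{lem:norm} becomes
\[
\varepsilon\asymp\int_0^1\min\{1,\upsilon^{1-x}/z\}\,d\upsilon,\qquad z=n\varepsilon .
\]
This forces $z\to\infty$. The integral has order $1/z$, $(\log z)/z$ or $z^{-1/(x-1)}$ according as $x<2$, $x=2$ or $x>2$. Solving for $\varepsilon$ gives $\|f\|_g\asymp e_n(x)$. Similarly, if $S_b(t)K_b(t)\asymp\nu((t,\infty))^x$, then
\[
r_2^2\asymp\int_0^1\upsilon\min\{1,1/(n\upsilon^x)\}\,d\upsilon\asymp e_n(x)^2 .
\]
For fixed laws, the second summand of $r_3$ has order $n^{-1/2}$.

In the first setting, $\upsilon\asymp1-t$ for $f_1\,dF_a$, while $f_2\asymp1-t$ and $\upsilon\asymp(1-t)^2$ for $f_2\,dF_b$. The values of $x$ for $r_1$, $r_2$ and $r_3$ are thus $1+\alpha$, $\beta$ and $(1+\beta)/2$.

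In the second setting, $\upsilon=e^{-(\lambda_a+\lambda_b)t}$ for both measures. The value of $x$ is $(\lambda_a+\mu_a)/(\lambda_a+\lambda_b)$ for $r_1$, and $(\lambda_b+\mu_b)/(\lambda_a+\lambda_b)$ for $r_2$ and $r_3$.

In the third setting, $D\ge\sqrt\kappa/2$, $f_2\le\sqrt\kappa$ and $y\le n\kappa$. Hence $r_2\ge(n\kappa)^{-1/2}$. Taking $A=[0,\tau)$ gives $r_1\le(nD)^{-1/2}$ and $\|f_2\|_b^2\le\sqrt\kappa/n$, so $r_1+r_3\le C(n\sqrt\kappa)^{-1/2}$.

The claims of Section~\ref{sec:examples} now follow from Propositions~\ref{prop:ipcw}--\ref{prop:minimax} and Remark~\ref{rem:overlap}.

\end{document}
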